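# Superlinear Convergence under Kantorovich-type Conditions: the Threshold in Every Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Cibulka, Dontchev, Preininger, Roubal and Veliov gives linear convergence of Newton's method for $f(x)+F(x)\ni0$ when the initial residual is small and $\kappa\delta<1$. Here $\kappa$ is a constant of metric regularity and $\delta$ bounds the linearization error. We show that the effect of adding semismoothness depends on a number $\theta(X)\in[1/2,1]$ determined by the norm of the domain $X$. If $\kappa\delta<\theta(X)$, every Newton sequence whose steps are at most $\kappa$ times the residual converges q-superlinearly. For each value of $\kappa\delta$ in $(\theta(X),1)$ there is a semismooth counterexample on $X$. In dimension at least three, $\theta(X)=1$ if and only if $X$ is a Hilbert space. For infinite-dimensional $L_p$ spaces, $\theta=2^{-|1-2/p|}$. Both results are proved with piecewise linear $f$ and uniquely determined shortest Newton steps. For the $\ell_1$ norm in unrestricted dimension and $1/2<\kappa\delta<1$, the linear rate $\kappa\delta$ cannot be improved even for piecewise linear equations.

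**Key Words.** Newton's method, generalized equation, metric regularity, semismoothness, Kantorovich theorem, characterization of Hilbert spaces.

**AMS Subject Classification (2020)** 49J53, 65J15, 46C15, 90C30.

## 1 Introduction

Convergence theorems for Newton's method are of two kinds. Conventional theorems make assumptions at a solution. Those descending from Kantorovich [10] and Bartle [2] make assumptions around the starting point. For nonsmooth equations, Qi and Sun [13] proved one theorem of each kind. Their conventional theorem uses semismoothness and gives superlinear convergence, while their Kantorovich-type theorem gives a linear estimate.

Cibulka, Dontchev, Preininger, Roubal and Veliov [5] extended the second result to the generalized equation
$$f(x)+F(x)\ni0. \tag{1}$$
Here $X,Y$ are real Banach spaces, $f:X\to Y$ is continuous, and $F:X\rightrightarrows Y$ has closed graph. A given rule assigns an operator $A_k\in\mathcal L(X,Y)$ to the iterates $x_0,\dots,x_k$, and one then chooses
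$$x_{k+1}\in\Omega_k:=\{x\mid f(x_k)+A_k(x-x_k)+F(x)\ni0\}. \tag{2}$$
Denote the linearization error by
$$R_k(x):=f(x)-f(x_k)-A_k(x-x_k).$$
The assumptions involve a point $y_0\in f(x_0)+F(x_0)$ and constants $a,b>0$, $\kappa>\kappa_0>0$, $\delta\ge0$. The last two assumptions are required for all $k$ and all $x_1,\dots,x_k\in\mathbb B_a(x_0)$.

**(K1)** $\kappa\delta<1$ and $\|y_0\|<(1-\kappa\delta)\min\{a/\kappa,b\}$.

**(K2)** The mapping $G_k(x):=f(x_0)+A_k(x-x_0)+F(x)$ is metrically regular with constant $\kappa_0$ on $\mathbb B_a(x_0)\times\mathbb B_b(y_0)$.

**(K3)** $\|R_k(x)\|\le\delta\|x-x_k\|$ for all $x\in\mathbb B_a(x_0)$.

Our $\kappa_0,\kappa$ play the roles of $\kappa,\kappa'$ in [5]. Since $\Omega_k$ may be large, a selection rule is needed. We use the one from the proof of [5, Theorem 2.2] and from [5, Section 4]. A sequence satisfying (2) is called *admissible* if
$$\|x_{k+1}-x_k\|\le\kappa\operatorname{dist}\big(0,f(x_k)+F(x_k)\big)\quad\text{for all }k. \tag{3}$$
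Choosing a point of $\Omega_k$ nearest to $x_k$, as in Robinson's method [14], gives an admissible sequence (Lemma 2.1).

**Theorem 1.1** ([5, Theorem 2.2] and its proof). *Under (K1)–(K3) there is an admissible sequence converging r-linearly to a solution of (1), with residuals at most $(\kappa\delta)^k\|y_0\|$. The convergence is r-superlinear if $\delta$ in (K3) can be replaced by $\omega(\|x-x_k\|)\le\delta$, where $\omega(t)\to0$ as $t\to0$.*

The additional hypothesis forces $f$ to be differentiable inside the ball. Its natural nonsmooth substitute is semismoothness at the limit $\bar x$ of the sequence:

**(S)** $f(\bar x+h)=f(\bar x)+H(h)+o(\|h\|)$ for some positively homogeneous $H$, and $\|R_k(\bar x)\|=o(\|x_k-\bar x\|)$.

In finite dimensions, (S) holds when $f$ is semismooth (directional differentiability included) and $A_k$ belongs to Clarke's generalized Jacobian $\bar\partial f(x_k)$.

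Conventional theorems under metric regularity and semismoothness [4, 6] assert that *some* Newton sequence converges superlinearly. That sequence is selected with the help of the unknown solution. The authors of [5] ask, in their Section 3, how far the conventional and the Kantorovich theorems are from each other for nonsmooth functions. We answer the following form of their question: *under (K1)–(K3) and (S), do admissible sequences converge superlinearly?*

The answer depends on the norm of $X$. Section 2 defines a geometric constant $\theta(X)\in[1/2,1]$ and shows that the answer is yes for $\kappa\delta<\theta(X)$ and no, in general, for $\theta(X)<\kappa\delta<1$. Section 3 computes this constant for infinite-dimensional $L_p$ spaces. It also shows that, in dimension at least three, the answer is yes for all $\kappa\delta<1$ exactly when $X$ is a Hilbert space, even if only nearest-point steps are allowed. These counterexamples use specially constructed nonconvex mappings $F$. Section 4 shows that the universal bound $1/2$ is already sharp for $F\equiv0$.

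Several earlier results concern related situations. The LP-Newton method [8] and the bundle-type method of Charisopoulos and Davis [3] converge superlinearly to nonisolated solutions under approximation conditions that are uniform near the solution set. Condition (S) involves only the limit point. Klatte and Kummer [11] prove a Kantorovich-type result under metric regularity by means of Newton maps. Roubal [15] gives a semilocal theorem for the semismooth\* Newton method. There the superlinear rate comes from a vanishing modulus, which is derived from semismoothness\* and strong metric subregularity. We know of no earlier result in which superlinear convergence depends on the geometry of the norm.

Our constant is built from the sine function $\operatorname{dist}(u,\mathbb Rv)/\|u\|$ of a normed space, whose asymmetry is studied in [1]. The characterization of Hilbert spaces rests on Kakutani's theorem [9]. It resembles the characterization by nonexpansive radial projections in [7].

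We write $\mathbb B_r(x)$ for a closed ball and $\mathbb R_+u$ for the ray $\{tu\mid t\ge0\}$. A mapping $G$ with closed graph is *metrically regular* with constant $\kappa_0$ on $U\times V$ if
$$\operatorname{dist}(x,G^{-1}(y))\le\kappa_0\operatorname{dist}(y,G(x))\quad\text{for all }(x,y)\in U\times V.$$
We call $X$ a Hilbert space if its given norm comes from an inner product.

## 2 Main theorem

We first record that the argument of [5] applies to every admissible sequence.

**Lemma 2.1.** *Assume (K1)–(K3) and put $q=\kappa\delta$. Every admissible sequence stays in $\mathbb B_a(x_0)$ and converges to a solution $\bar x\in\operatorname{int}\mathbb B_a(x_0)$. Its step lengths $s_k=\|x_{k+1}-x_k\|$ satisfy*
$$s_{k+1}\le\kappa\|R_k(x_{k+1})\|\le qs_k,\qquad \|x_k-\bar x\|\le\frac{s_k}{1-q}. \tag{4}$$
*Either the sequence reaches a solution and stays there, or its terms are pairwise distinct and different from $\bar x$. A sequence in which each $x_{k+1}$ is a point of $\Omega_k$ nearest to $x_k$ is admissible.*

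**Proof.** Let $\varrho_k=\operatorname{dist}(0,f(x_k)+F(x_k))$. By (2), $R_k(x_{k+1})\in f(x_{k+1})+F(x_{k+1})$. Induction using (3) and (K3) gives
$$\|x_{k+1}-x_0\|\le\frac{\kappa\|y_0\|}{1-q}<a,\qquad \varrho_{k+1}\le\|R_k(x_{k+1})\|\le\delta s_k\le q\varrho_k .$$
This proves convergence and (4). The limit solves (1) because $f+F$ has closed graph. Positive residuals decrease strictly, which gives the stated alternative.

Suppose the steps up to $x_k$ satisfy (3). We have $\Omega_k=G_k^{-1}(R_k(x_0))$ and
$$\|R_k(x_0)-y_0\|\le\delta\|x_k-x_0\|+\|y_0\|\le\frac{\|y_0\|}{1-q}<b.$$
Hence (K2) yields $\operatorname{dist}(x_k,\Omega_k)\le\kappa_0\varrho_k$, so a nearest point satisfies (3). □

The next definition involves only the space $X$.

**Definition 2.2.** Let $0<q<1$. A *$q$-spiral* is a sequence $e_0,e_1,\dots$ of pairwise distinct nonzero vectors tending to $0$ such that the numbers $s_k:=\|e_{k+1}-e_k\|$ satisfy
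$$s_k\le q\operatorname{dist}(e_k,\mathbb R_+e_{k-1})\quad\text{for all }k\ge1. \tag{5}$$
Let $\theta(X)$ be the infimum of those $q$ for which $X$ contains a $q$-spiral. Put $\theta(X)=1$ if there are none.

The ray in (5) contains $0$ and $e_{k-1}$, and $\|e_k\|\le\sum_{j\ge k}s_j$. Therefore
$$s_k\le qs_{k-1},\qquad (1-q)\|e_k\|\le s_k\le q\|e_k\|\qquad(k\ge1). \tag{6}$$
In particular, $\theta(X)\ge1/2$ for every $X$.

To treat nearest-point steps we need spirals that do not pass too close to themselves. A $q$-spiral is *separated* if there are $\varepsilon>0$ and unit vectors $w_k$ such that all $e_k,w_k$ lie in one finite-dimensional subspace and, for every $k\ge1$,
$$s_k\le q\operatorname{dist}(e_k,\mathbb R_+e_{k-1}+\mathbb Rw_k), \tag{7}$$
$$\|e_k+hw_k-e_j\|\ge s_j+\varepsilon s_k\quad\text{whenever }0\le h\le2s_k,\ \ j\notin\{k-1,k\}. \tag{8}$$

**Theorem 2.3.** *Let $X$ be a real Banach space.*

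*(i) Assume (K1)–(K3) with $\kappa\delta<\theta(X)$. Let $\{x_k\}$ be an admissible sequence satisfying (S) at its limit $\bar x$. Then, for every $C>\kappa/(1-\kappa\delta)$,*
$$\|x_{k+1}-\bar x\|\le C\|R_k(\bar x)\|\quad\text{for all sufficiently large }k. \tag{9}$$
*In particular, the convergence is q-superlinear.*

*(ii) Let $\theta(X)<q<1$. There are a problem (1) on $X$ and a rule for $A_k$ satisfying (K1)–(K3) with $\kappa\delta=q$, and an admissible sequence $x_k\to0$ satisfying (S), such that*
$$R_k(0)=0\quad\text{and}\quad\|x_{k+1}\|\ge(1-q)\|x_k\|>0\quad\text{for all }k.$$

*(iii) Suppose that $X$ contains a separated $q_0$-spiral with $q_0<q<1$. Then the example in (ii) can be chosen so that $Y$ is finite-dimensional, $f$ is piecewise linear with finitely many pieces, $A_k=Df(x_k)$, and $x_{k+1}$ is the unique point of $\Omega_k$ nearest to $x_k$.*

**Proof.** (i) Put $q=\kappa\delta$, $e_k=x_k-\bar x$ and $g(h)=f(\bar x+h)-f(\bar x)$. By Lemma 2.1 we may assume that the $e_k$ are distinct and nonzero. We will apply (K3) at a suitably rescaled copy of $e_{k+1}$.

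Since $R_k(\bar x+h)=R_k(\bar x)+g(h)-A_kh$, for every $t>0$ we have
$$R_k(x_{k+1})=tR_k(\bar x+e_{k+1}/t)+(1-t)R_k(\bar x)+\big[g(e_{k+1})-tg(e_{k+1}/t)\big].$$
Let $t^*e_k$ be a point of $\mathbb R_+e_k$ nearest to $e_{k+1}$, so that $t^*\|e_k\|\le2\|e_{k+1}\|$. Take
$$t=t^*+\|e_{k+1}\|\,\|e_k\|^{-1/2}.$$
Then $\|e_{k+1}/t\|\le\|e_k\|^{1/2}\to0$. For large $k$, condition (K3) therefore applies to the first term and bounds its norm by
$$\delta\|e_{k+1}-te_k\|\le\delta\operatorname{dist}(e_{k+1},\mathbb R_+e_k)+\delta\|e_k\|^{1/2}\|e_{k+1}\|.$$
The bracket is $o(\|e_{k+1}\|)$ by the first part of (S). Since $t\|e_k\|=O(\|e_{k+1}\|)$, the second part of (S) gives $t\|R_k(\bar x)\|=o(\|e_{k+1}\|)$. With (4) we obtain
$$s_{k+1}\le q\operatorname{dist}(e_{k+1},\mathbb R_+e_k)+\kappa\|R_k(\bar x)\|+o(\|e_{k+1}\|). \tag{10}$$

Suppose that the inequality in (9) fails for infinitely many $k$. Fix $\mu$ with $q+\kappa/C<\mu<1$. If the inequality fails at a sufficiently large $k$, then (10) gives $s_{k+1}\le\mu\|e_{k+1}\|$. By (S),
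$$\|e_{k+2}\|\ge(1-\mu)\|e_{k+1}\|>C\|R_{k+1}(\bar x)\|,$$
so it fails at $k+1$ too. By induction, $\|e_{k+1}\|\ge(1-\mu)\|e_k\|$ for all large $k$.

Consequently the last two terms of (10) are $o(\|e_{k+1}\|)$, and hence $o(s_{k+1})$ by (4). For any $q'\in(q,\theta(X))$, a tail of $\{e_k\}$ is then a $q'$-spiral. This contradicts the definition of $\theta(X)$.

(ii) and (iii). Take a $q_0$-spiral with $q_0<q$, separated in case (iii). Fix $q_1\in(q_0,q)$ and put
$$\kappa=1,\qquad\delta=q,\qquad\kappa_0=q_1/q.$$
Let $E$ be the closed span of the $e_k$, together with the $w_k$ in case (iii). Let $W_k$ be the convex cone appearing in (5), or in (7) in case (iii).

*Choice of functionals.* By the Hahn–Banach theorem there is $\lambda_k^0\in E^*$ with
$$\|\lambda_k^0\|\le1,\qquad \lambda_k^0\le0\text{ on }W_k,\qquad \lambda_k^0(e_k)=\operatorname{dist}(e_k,W_k)\ge s_k/q_0.$$
Let $n_k\in E^*$ have norm one and satisfy $n_k(e_{k-1})=\|e_{k-1}\|$.

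Call a functional *generic* if it vanishes at none of the vectors $e_i$ and $e_i-e_j$, $i\ne j$. Generic functionals are dense in $E^*$ by Baire's theorem. For a small $\eta>0$, choose a generic $\lambda_k$ at distance less than $\eta$ from $(1-2\eta)\lambda_k^0-\eta n_k$. In case (iii) the unit ball of $E^*$ is compact, so we take all the $\lambda_k$ from a finite set.

We have $\|\lambda_k-\lambda_k^0\|\le4\eta$. By (6), for $\eta$ small enough independently of $k$,
$$\|\lambda_k\|\le1,\qquad\lambda_k(e_{k-1})<0,\qquad q_1\lambda_k(e_k)>s_k. \tag{11}$$

The vectors $e_1,e_2$ are linearly independent by (5) and (6), so $\ker\lambda_k$ contains a unit vector $v_k$. In case (iii) we take for $v_k$ the normalization of $w_k-\lambda_k(w_k)e_k/\lambda_k(e_k)$. Here $|\lambda_k(w_k)|\le4\eta$ and $\lambda_k(e_k)\ge(1-q_0)\|e_k\|$. For small $\eta$ we thus have $\|v_k-w_k\|<\varepsilon/2$ for all $k$.

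Let $I$ be the set of the functionals $\lambda_k$. Extend each member of $I$ to $X$ without increasing its norm.

*The problem.* Let $Y=\ell_\infty(I)$ and $\pi_k(y)=\min\{\kappa_0|y_{\lambda_k}|,\,2s_k\}$. Define $f$ and $F$ by
$$f(x)=\big(q\max\{0,\lambda(x)\}\big)_{\lambda\in I},\qquad F^{-1}(y)=\{0\}\cup\{e_k+\pi_k(y)v_k\mid k\ge1\}.$$
The graph of $F$ is closed, because the branches are continuous in $y$ and tend uniformly to $0$.

Let $\mathcal T$ consist of the operators $h\mapsto(t_\lambda q\lambda(h))_{\lambda\in I}$ with all $t_\lambda\in[0,1]$. For $A\in\mathcal T$, the function $f-A$ is Lipschitz with constant $q$. Since $\lambda_k(v_k)=0$,
$$(A+F)^{-1}(y)=\{0\}\cup\{e_k+\pi_k(y-Ae_k)v_k\mid k\ge1\}. \tag{12}$$
Each branch in (12) is defined on all of $Y$ and is Lipschitz with constant $\kappa_0$. Hence $A+F$ is metrically regular with constant $\kappa_0$ on $X\times Y$. Thus (K2) and (K3) hold for all $a,b$ and every rule with values in $\mathcal T$. Take $x_0=e_1$, $y_0=f(e_1)$, and $a,b$ so large that (K1) holds.

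Define $A(x)\in\mathcal T$ by setting $t_\lambda=1$ if $\lambda(x)>0$ and $t_\lambda=0$ otherwise, and use the rule $A_k=A(x_k)$. The function $f$ is positively homogeneous and $f(x)=A(x)x$. Therefore $R_k(0)=0$ and (S) holds at $0$. When $I$ is finite, genericity gives $A(e_j)=Df(e_j)$.

*The iterates.* The Newton subproblem at $e_j$, $j\ge1$, has the solution set (12) with $A=A(e_j)$ and $y=0$. Since $\lambda_{j+1}(e_j)<0$, the branch $k=j+1$ gives the point $e_{j+1}$.

If $y\in F(e_j)$, then $e_j=e_k+\pi_k(y)v_k$ for some $k$. Applying the generic functional $\lambda_k$ shows that $k=j$, and then $y_{\lambda_j}=0$. Hence
$$\operatorname{dist}(0,f(e_j)+F(e_j))\ge q\lambda_j(e_j)>s_j .$$
So the sequence $x_k=e_{k+1}$ is admissible, and (6) completes the proof of (ii).

In case (iii), every other solution of the subproblem is at distance greater than $s_j$ from $e_j$:

- The point $0$ is at distance $\|e_j\|>s_j$.
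- The branch $k=j$ gives distance $\min\{q_1\lambda_j(e_j),2s_j\}>s_j$, by (11).
- A branch $k\notin\{j,j+1\}$ gives distance at least $s_j+\varepsilon s_k-2s_k\|v_k-w_k\|>s_j$, by (8). □

**Remark 2.4.** Under the assumptions of (i), let $X,Y$ be finite-dimensional and $A_k\in\bar\partial f(x_k)$. If $f$ is strongly semismooth, then $R_k(\bar x)=O(\|x_k-\bar x\|^2)$ and (9) gives q-quadratic convergence. If $f$ is piecewise affine, then $R_k(\bar x)=0$ for large $k$ and the method terminates.

**Remark 2.5.** In (ii) and (iii) the solution $0$ belongs to every $\Omega_k$. A Newton sequence selected with knowledge of the solution therefore ends after one step, whereas the admissible sequence constructed above converges only linearly.

## 3 Some special cases

We begin with a lower bound for $\theta(X)$.

**Lemma 3.1.** *Suppose that every subspace of $X$ of dimension at most two has a Euclidean norm $|\cdot|$ with $|x|\le\|x\|\le d|x|$. Then $\theta(X)\ge d^{-2}$. In particular, $\theta(X)=1$ for Hilbert spaces.*

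**Proof.** In a Euclidean norm, $|u|\operatorname{dist}(v,\mathbb R_+u)$ is symmetric in the nonzero vectors $u,v$. In the norm of $X$ it follows that
$$\|u\|\operatorname{dist}(v,\mathbb R_+u)\le d^2\|v\|\operatorname{dist}(u,\mathbb R_+v)\le d^2\|v\|\,\|u-v\|.$$
For a $q$-spiral this gives $s_k/\|e_k\|\le qd^2\,s_{k-1}/\|e_{k-1}\|$. By (6) these ratios do not tend to zero, so $qd^2\ge1$. □

**Theorem 3.2.** *Let $X$ be an infinite-dimensional $L_p$ space, $1\le p\le\infty$. Then*
$$\theta(X)=\theta_p:=2^{-|1-2/p|}.$$
*For every $q\in(\theta_p,1)$ there is an example on $X$ with all the properties in Theorem 2.3(ii) and (iii).*

**Proof.** For $1<p<\infty$, Lewis's theorem [12] states that every $n$-dimensional subspace of $L_p$ has Banach–Mazur distance at most $n^{|1/2-1/p|}$ from $\ell_2^n$. Lemma 3.1 then gives $\theta(X)\ge\theta_p$. For $p=1$ and $p=\infty$ this is the general bound $1/2$.

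It remains to construct a separated $q$-spiral for each $q\in(\theta_p,1)$. The space $X$ contains every $\ell_p^n$ isometrically, and $\ell_\infty^{2^n}$ contains $\ell_1^n$. It therefore suffices to work in some $\ell_p^n$ with $p<\infty$ and $p\ne2$.

Identify $\ell_p(\mathbb Z)$ with the functions in $L_p(0,\infty)$ that are constant on each interval $(2^{j-1},2^j]$. Put
$$e_k=\mathbf 1_{(0,2^{-k}]}\quad\text{if }p<2,\qquad e_k=2^{-k}\mathbf 1_{(0,2^k]}\quad\text{if }p>2.$$
In both cases $e_k=\tau^kS^ke_0$, where $0<\tau<1$ and $S$ is a shift. In both cases $\operatorname{dist}(e_1,\mathbb R_+e_0)=1/2$.

For $p<2$ we have $\|e_2-e_1\|=4^{-1/p}=\theta_p/2$ and $\|e_k-e_0\|^p=1-2^{-k}$. For $p>2$ we have $\|e_2-e_1\|=4^{1/p-1}=\theta_p/2$, and integration over $(0,2]$ gives
$$\|e_k-e_0\|^p\ge(3/4)^p+(1/4)^p>2^{1-p}=\|e_1-e_0\|^p\qquad(k\ge2).$$
Thus in both cases
$$\|e_2-e_1\|<q\operatorname{dist}(e_1,\mathbb R_+e_0),\qquad\inf_{k\ge2}\|e_k-e_0\|>\|e_1-e_0\|>0. \tag{13}$$

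These inequalities persist if we replace $e_0$ by a sufficiently close finitely supported vector and keep $e_k=\tau^kS^ke_0$. They imply $\|e_0\|>\|e_1-e_0\|$. Choose $k_0\ge2$ with $(1-\tau^{k_0})\|e_0\|>\|e_1-e_0\|$.

Now regard $e_0$ as an element of $\ell_p(\mathbb Z/N\mathbb Z)$ and $S$ as the cyclic shift. For large $N$, the norms of linear combinations of $e_0,\dots,e_{k_0}$ are unchanged. For $k>k_0$ we have $\|e_k-e_0\|\ge(1-\tau^{k_0})\|e_0\|$. So (13) holds in $\ell_p^N$.

Because $S$ is an isometry, $\{e_k\}$ is a $q$-spiral, and there is $\varepsilon\in(0,1-q)$ with $\|e_k-e_j\|\ge(1+\varepsilon)s_j$ whenever $k\ge j+2$. For $k<j$ we get $\|e_k-e_j\|\ge s_k\ge s_j+(1-q)s_k$. Finally, embed $\ell_p^N$ in $\ell_p^{N+1}$ and let every $w_k$ be the last unit vector. Then (7) and (8) follow. □

To find spirals in an arbitrary non-Hilbert space, we measure the asymmetry of the distance to a line around a closed polygon. Let $E$ be a three-dimensional normed space. Given $v\in E$ and $v^*\in E^*$ with $\|v\|=\|v^*\|=v^*(v)=1$, put
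$$\Pi=\{u\in\mathbb B_1(v)\mid v^*(u)=1\},\qquad\varphi(u,z)=\operatorname{dist}(z,\mathbb Ru)\quad(u\in\Pi,\ z\in\ker v^*).$$
If $\varphi(u,z)=\|z+\mu u\|$, then applying $v^*$ gives $|\mu|\le\varphi(u,z)$. Hence $\varphi(u,\cdot)$ is a norm on $\ker v^*$ satisfying
$$\tfrac13\|z\|\le\varphi(u,z)\le\|z\|,\qquad\varphi(u',z)\le(1+\|u-u'\|)\,\varphi(u,z). \tag{14}$$
For distinct $u,u'\in\Pi$ define
$$\chi(u,u')=\log\frac{\varphi(u,u'-u)}{\varphi(u',u'-u)}=\log\frac{\operatorname{dist}(u',\mathbb Ru)}{\operatorname{dist}(u,\mathbb Ru')},$$
and put $\chi(u,u)=0$. This function is continuous, antisymmetric and additive along lines. By (14), $|\chi(u,u')|\le\|u-u'\|$. The *circulation* of an oriented closed polygon in $\Pi$ is the sum of $\chi$ over its edges.

**Lemma 3.3.** *If $E$ is not Euclidean, then for suitable $v,v^*$ the set $\Pi$ contains a nondegenerate triangle with positive circulation.*

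**Proof.** Kakutani's theorem [9] states that a real normed space of dimension at least three is an inner product space if each two-dimensional subspace is the range of a linear projection of norm one. Apply it to $E^*$ and take adjoints. We obtain a unit vector $v$ such that $\mathbb Rv$ is not the kernel of any norm-one projection on $E$. The norm-one projections of rank two form a compact set, so all vectors near $v$ have the same property. Choose any $v^*$ as above.

Suppose that all triangles in $\Pi$ have zero circulation. Then $\chi(u,u')=\psi(u)-\psi(u')$ with $\psi=\chi(\cdot,v)$, and $\psi$ is Lipschitz. By Rademacher's theorem, $\psi$ is differentiable at some $u\in\Pi$ as close to $v$ as we wish.

Let $0\ne z\in\ker v^*$ and $\varphi(u,z)=\|z+\mu u\|$. From $z+\mu u=(1-\mu t)z+\mu(u+tz)$ we get, for small $t$ of either sign,
$$\varphi(u,z)\ge(1-\mu t)\varphi(u+tz,z),\quad\text{that is,}\quad\psi(u)-\psi(u+tz)\ge\log(1-\mu t).$$
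Thus $\mu=D\psi(u)z$. The formula $Q(z+tu)=z+(D\psi(u)z)u$ therefore defines a linear projection with kernel $\mathbb Ru$ and $\|Qx\|=\operatorname{dist}(x,\mathbb Ru)\le\|x\|$. This is a contradiction.

So some triangle has nonzero circulation. It is nondegenerate because $\chi$ is additive along lines, and one of its two orientations has positive circulation. □

**Theorem 3.4.** *For a real Banach space $X$ of dimension at least three, the following are equivalent.*

*(a) $X$ is a Hilbert space.*

*(b) $\theta(X)=1$.*

*(c) For every problem on $X$ satisfying (K1)–(K3), every admissible sequence satisfying (S) converges q-superlinearly.*

*If $X$ is not a Hilbert space, then for every $q<1$ sufficiently close to $1$ there is an example on $X$ with all the properties in Theorem 2.3(ii) and (iii).*

**Proof.** Lemma 3.1 gives (a)⇒(b), and Theorem 2.3 gives (b)⇔(c). If (a) fails, then the parallelogram law fails in some three-dimensional subspace $E$. It suffices to construct a separated spiral in $E$.

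*Step 1: a polygon.* Take the triangle from Lemma 3.3. Cut off its corners by short convex polygonal arcs, so that the unit direction vectors of consecutive edges differ in norm by at most $\xi=1/21$. Since $\chi$ is continuous and $|\chi(u,u')|\le\|u-u'\|$, the circulation stays positive if the arcs are short enough.

Let the resulting polygon have $M$ vertices, length $T$ and circulation $2cT$, where $c>0$. Let $\gamma:\mathbb R\to\Pi$ be its $T$-periodic parametrization by arc length. On an arc shorter than every edge, all difference quotients of $\gamma$ lie within $\xi$ of one unit vector.

Define a continuous function $\Lambda$ by $\Lambda(0)=0$ and $\Lambda(t')-\Lambda(t)=\chi(\gamma(t),\gamma(t'))$ whenever $[t,t']$ parametrizes part of one edge. Then $\Lambda$ is Lipschitz with constant $1$, and $\Lambda(t)=2ct+P(t)$ with $P$ Lipschitz and $T$-periodic. Put $K=\max P-\min P+1$.

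Below, $\eta>0$ is sufficiently small, and the constants in $O(\cdot)$ depend only on the polygon. Set
$$q=\exp\big(-c\eta\exp(-K)\big)<1.$$

*Step 2: the directions.* Start with $t_0=0$ and $\sigma_0=\eta$, and write $u_k=\gamma(t_k)$. Given $t_k$ and $\sigma_k\in(0,\eta]$, let $t_{k+1}$ be the first $t>t_k$ with $\varphi(\gamma(t),\gamma(t)-u_k)=\sigma_k$. By (14) and continuity it exists, and
$$\sigma_k\le t_{k+1}-t_k\le4\sigma_k.$$
Put $\chi_k=\chi(u_k,u_{k+1})$ and $\sigma_{k+1}=\min\{\eta,\ q\sigma_k\exp\chi_k\}$. Then
$$\operatorname{dist}(u_k,\mathbb Ru_{k+1})=\sigma_k,\qquad\operatorname{dist}(u_{k+1},\mathbb Ru_k)=\sigma_k\exp\chi_k,\qquad\frac{\sigma_{k+1}}{\sigma_k}=1+O(\eta). \tag{15}$$

We have $\chi_i=\Lambda(t_{i+1})-\Lambda(t_i)$ unless the step passes a vertex, in which case the two sides differ by at most $8\eta$. At most $M(1+(t_k-t_j)/T)$ vertices are passed between $t_j$ and $t_k$. For small $\eta$ and $j\le k$ it follows that
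$$\sum_{i=j}^{k-1}\chi_i\ \ge\ c(t_k-t_j)+P(t_k)-P(t_j)-8M\eta\ \ge\ c(t_k-t_j)-K. \tag{16}$$

We claim that
$$\sigma_k\ge\eta\exp(-K)\quad\text{for all }k. \tag{17}$$
Assume this for the indices below $k$, and let $j\le k$ be the last index with $\sigma_j=\eta$. Then $t_k-t_j\ge(k-j)\eta\exp(-K)$. By (16) and the choice of $q$,
$$\sigma_k=\eta\,q^{k-j}\exp\Big(\sum_{i=j}^{k-1}\chi_i\Big)\ge\eta\exp(-K).$$

*Step 3: the spiral.* Let $e_0=u_0$ and $r_0=1$. Let $e_{k+1}=r_{k+1}u_{k+1}$ be a point of $\mathbb Ru_{k+1}$ nearest to $e_k$. Then $s_k=r_k\sigma_k$. Applying $v^*$ gives $|r_{k+1}-r_k|\le\eta r_k$, so all $r_k$ are positive. By (15),
$$\frac{s_{k+1}}q\le r_{k+1}\sigma_k\exp\chi_k=\operatorname{dist}(e_{k+1},\mathbb Re_k)\le s_k=r_k\sigma_k. \tag{18}$$
In particular,
$$\log(r_j/r_k)\ge\sum_{i=j}^{k-1}\chi_i\qquad(j\le k). \tag{19}$$
Together with (16) and (17), this shows that $e_k\to0$.

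Put $w_k=\pm u_{k-1}/\|u_{k-1}\|$. Then (18) gives (5) and (7). Choose the sign so that a norming functional of $e_k-e_{k+1}$ is nonnegative at $w_k$. For $h\ge0$ we get
$$\|e_k+hw_k-e_{k+1}\|\ge s_k\ge s_{k+1}+(1-q)s_k,$$
which is (8) for $j=k+1$.

*Step 4: separation.* Let $|k-j|\ge2$ and $0\le h\le2s_k$. We may assume $\|e_k+hw_k-e_j\|<s_j+s_k$, since otherwise (8) holds with any $\varepsilon\le1$. Then $\|e_k-e_j\|\le4\eta\max\{r_j,r_k\}$. Applying $v^*$ gives $r_k/r_j=1+O(\eta)$, and hence $\|u_k-u_j\|=O(\eta)$.

The polygon is simple, so $|t_k-t_j|=nT+O(\eta)$ for an integer $n\ge0$. By (19) and the first inequality in (16), $|\log(r_j/r_k)|\ge cnT-O(\eta)$. For small $\eta$ this forces $n=0$. Now (17) gives $|k-j|=O(1)$. By (15), $\sigma_i=\sigma_j(1+O(\eta))$ for all $i$ between $j$ and $k$, and $s_k=s_j(1+O(\eta))$.

All difference quotients of $\gamma$ between $t_j$ and $t_k$ lie within $\xi$ of a unit vector $z$. Put $\varphi_0=\varphi(u_{k-1},z)\ge1/3$. By (14), every step of this arc satisfies $\sigma_i\le(1+O(\eta))(\varphi_0+\xi)(t_{i+1}-t_i)$. Since $(\varphi_0-\xi)/(\varphi_0+\xi)\ge3/4$ and there are at least two steps,
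$$\varphi(u_{k-1},u_k-u_j)\ge(\varphi_0-\xi)|t_k-t_j|\ge\big(\tfrac32-O(\eta)\big)\sigma_j .$$
Finally,
$$e_k-e_j=r_j(u_k-u_j)+(r_k-r_j)(u_k-u_{k-1})+(r_k-r_j)u_{k-1}.$$
The middle term has norm $O(\eta^2r_j)$, which is $O(\eta s_j)$ by (17). Therefore
$$\|e_k+hw_k-e_j\|\ge\operatorname{dist}(e_k-e_j,\mathbb Ru_{k-1})\ge\big(\tfrac32-O(\eta)\big)s_j\ge s_j+\tfrac14s_k .$$
Thus (8) holds with $\varepsilon=\min\{1/4,1-q\}$. Since all $s_k>0$, it also shows that the $e_k$ are pairwise distinct. They form a separated $q$-spiral. □

## 4 Piecewise linear equations

By Theorem 2.3(i), the condition $\kappa\delta<1/2$ suffices in every space. The next result shows that this constant is sharp without any set-valued term. It also shows that, above $1/2$, semismoothness does not improve even the factor $\kappa\delta$ in Theorem 1.1.

**Theorem 4.1.** *Let $1/2<\rho<q<1$. There are integers $n,N$, a piecewise linear function $f:\ell_1^n\to\ell_\infty^N$ with convex components, and a point $x_0$ with the following properties. Conditions (K1)–(K3) hold with $F\equiv0$ and $\kappa\delta=q$ for every choice $A_k\in\bar\partial f(x_k)$. The nearest-point Newton sequence from $x_0$ is unique, $f$ is differentiable at all its terms, and*
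$$\|x_k\|=\rho^k\|x_0\|,\qquad\|f(x_k)\|=\rho^k\|f(x_0)\|>0 .$$

**Proof.** Choose $\delta\in(\rho,q)$, put $\kappa=q/\delta$, and choose $\beta\in(1/\kappa,1)$. For $N\ge3$ let
$$T=1+\rho+\dots+\rho^{N-2},\qquad c=\frac{1+(\delta-\rho)\rho^{N-1}}{T}.$$
As $N\to\infty$ we have $c\to1-\rho$. Since $1-\rho<\delta$ and $\rho(\delta+1-\rho)<\rho(2-\rho)<1$, we can fix $N$ with
$$c<\delta,\qquad\rho(\delta+c)<1 .$$
Let $B$ be the $N\times2^N$ matrix whose columns are all the vectors with entries $\pm\beta$. Write $x=(u,z)\in\mathbb R^N\times\mathbb R^{2^N}$. Reading the indices of $u$ and $f$ modulo $N$, define
$$\lambda_i(u)=\delta u_{i-1}-c\sum_{j\ne i-1}u_j,\qquad f_i(u,z)=u_i-\rho u_{i-1}+\max\{0,\lambda_i(u)\}+(Bz)_i .$$

Every generalized Jacobian $A$ of $f$ is obtained by replacing the maxima by $t_i\lambda_i$ with $t_i\in[0,1]$. Each $\lambda_i$ has norm $\delta$, so $f-A$ is Lipschitz with constant $\delta$. The matrix $B$ maps the unit ball of $\ell_1^{2^N}$ onto $[-\beta,\beta]^N$, so $A$ is globally metrically regular with constant $1/\beta<\kappa$. Hence (K1)–(K3) hold at any starting point once $a,b$ are large enough.

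Let $x_k=(u^k,0)$, where $u^k_j=\rho^j$ for $j=k,\dots,k+N-1$. Then
$$\lambda_{k+1}(u^k)=\rho^k(\delta-c\rho T)=\rho^k(\delta-\rho)(1-\rho^N)>0.$$
For $i\not\equiv k+1$ we have $u^k_{i-1}\le\rho^{k+1}$, so
$$\lambda_i(u^k)\le\rho^k\big(\rho(\delta+c)-cT\big)<0 .$$
Thus $f$ is linear near $x_k$, and $\Omega_k=\ker A_k$ with $A_k=Df(x_k)$.

For $i\not\equiv k+1$, the $i$th component of $A_kx_{k+1}$ is $u_i^{k+1}-\rho u_{i-1}^{k+1}=0$. The remaining component is
$$\rho^{k+1}\big(1-\rho^N+\delta\rho^{N-1}-cT\big)=0.$$
So $x_{k+1}\in\Omega_k$.

The vector $x_k-x_{k+1}$ has a single nonzero entry, equal to $\rho^k(1-\rho^N)$, in the position of $u_k$. Row $k$ of $A_k$ has coefficient $1$ there, and all its other coefficients have modulus less than $1$. For every $x\in\Omega_k$, this row takes the value $\rho^k(1-\rho^N)$ at $x_k-x$. Hence $\|x_k-x\|\ge\rho^k(1-\rho^N)$, with equality only for $x=x_{k+1}$.

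Finally, $u^{k+1}$ and $f(x_{k+1})$ are $\rho$ times the cyclic shifts of $u^k$ and $f(x_k)$, and $f_0(x_0)=1-\rho^N>0$. This gives the stated norms. □

We close with the limits of these results. Theorem 2.3 does not decide the borderline case $\kappa\delta=\theta(X)<1$. For nearest-point steps we have identified the threshold in Hilbert spaces and in infinite-dimensional $L_p$ spaces. In the other spaces of dimension at least three we have shown only that it lies in $[\theta(X),1)$. We also do not know whether the threshold in $L_p$, $1<p\le\infty$, $p\ne2$, increases when $F$ is required to be zero or a constant convex cone.
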